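\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\br}{\mathrm{br}}
\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}}
\newcommand{\seeproof}[1]{\noindent\textbf{Proof:} See Part #1 of the Appendix. \done}

\begin{document}

\title{Can the Earliest Participant Contribute\\ Almost Everything?\\
{\LARGE\it -- Near-Optimal Crowdsensing Contests by Disclosure Alone}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contributors with a common, known, linear cost join a sensing task one after another, and a requester with a fixed budget prefers early effort. We show that the plain Tullock contest, with no discrimination, can come arbitrarily close to the optimum over all mechanisms that never exceed the budget. The requester needs only to observe efforts and commit to a policy of private, randomized messages about them. For every $\epsilon>0$ and every fixed number $N\ge5$ of contributors, we construct a policy under which, in \emph{every} subgame-perfect equilibrium, the earliest contributor exerts effort worth a $1-\epsilon$ fraction of the budget with probability at least $1-\epsilon$. An equilibrium exists, and the policy depends neither on the arrival law nor on the requester's time preference. If contributors are uncertain about their rank, as with independent identically distributed or Poisson arrivals, a policy adapted to the arrival law achieves the same for $N\ge3$. With two contributors this is impossible. In comparison, Tullock discrimination with rewards capped by the budget elicits at most a quarter of the budget from any contributor, and full transparency leaves a positive rent for each fixed $N$.
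\end{abstract}

\section{Introduction}
\label{sec:intro}

A crowdsensing platform buys measurements from mobile users who happen to pass a site. Many measurements, such as a free parking space or a noise level, lose their value quickly. The platform therefore cares about when effort is supplied as well as how much.

A common way to pay for effort is the \emph{Tullock contest}, which divides a budget in proportion to efforts \cite{Yang,Luo}. Xu, Zhou, Mao, Chen and Li \cite{Xu} added exogenous joining times to this model and asked whether early contributors can be induced to work harder without a larger budget. Their answer is to discriminate: reward only the earliest $n$ contributors, or only those who meet a deadline. They tune these two schemes and leave the optimal mechanism undetermined.

Asynchronous joining gives the requester a second instrument, which is not used in \cite{Xu}. She knows what has been contributed so far, and a newcomer does not. The benchmark for this instrument is due to Hinnosaar \cite{Hin,HinArch}: among schedules of public disclosure fixed in advance, full transparency maximizes total effort. The contributors still keep a rent. With three of them, total effort is about $0.789$ of the budget, and no such schedule obtains more than $0.375$ from the first. This suggests a sharper form of the question of \cite{Xu}: \emph{how much early effort can any mechanism buy, and can a Tullock contest buy it whichever equilibrium the contributors play?}

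No mechanism can do better than to obtain effort worth the whole budget from the earliest contributor. Making this \emph{one} equilibrium of a Tullock contest is easy. The requester shows only whether a goal has been reached, so a first contributor who shirks is followed by someone who believes himself first and swamps him. But the usual low-effort equilibrium survives. If shirking is expected, then nobody is misled, and the punishment disappears.

Our policy removes all such equilibria, including mixed and asymmetric ones. The requester cannot see which equilibrium is being played, but the second contributor knows it, and his effort can be made to reflect it. If a low effort of the first contributor is rare in equilibrium, the followers confuse it with a decoy and punish it. If it is not rare, the followers compete less fiercely after a slightly higher effort. In either case the lowest efforts in use are not best responses.

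The results, all for identical and known linear costs, are these.
\begin{itemize}
\item For $N\ge5$, one policy attains a $1-2\epsilon$ fraction of the optimum in every equilibrium, for every arrival law and every nonincreasing time weight (Theorem~\ref{thm:main}(i)). This covers the commonly known order of moves of \cite{Hin}.
\item Under rank uncertainty, a policy that uses the arrival law approaches the optimum for $N\ge3$ (Theorem~\ref{thm:main}(ii)). This covers the closed system of \cite{Xu}, and its open system when the earliest three contributors are admitted.
\item For $N=2$, every policy has an equilibrium worth at most half of the optimum (Theorem~\ref{thm:two}).
\end{itemize}

Section~\ref{sec:model} sets up the game. Section~\ref{sec:complete} gives the benchmarks and solves the contests that follow a public disclosure. Section~\ref{sec:bayes} constructs the policy. Sections~\ref{sec:open} and~\ref{sec:perf} apply it and compare it with other schemes. Related work and conclusions follow, and the proofs are in the Appendix.

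\section{System Model}
\label{sec:model}

\subsection{Basic Model}

There are one requester, with budget $B$, and $N\ge2$ contributors. We index the contributors by \emph{rank}, that is, in the order of their joining times $0\le t_1\le\dots\le t_N$. The \emph{type} $\vartheta_l$ of contributor $l$ is what he knows on joining. It lies in a standard Borel space and includes $t_l$. It may include his identity, and it may or may not reveal his rank. The joint law of $(\vartheta_1,\dots,\vartheta_N)$ is the \emph{arrival law}. It is arbitrary and is known to the contributors.

\begin{assumption}
{\it Types are exogenous. Each contributor chooses his effort once, on joining, at marginal cost $1$. The requester observes his type when he joins and his effort before the next contributor acts.}
\end{assumption}

Contributor $l$ chooses $e_l\in[0,B]$; larger efforts would be strictly dominated. With $X=\sum_l e_l$, his reward and payoff are
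\begin{equation}
r_l=Be_l/X,\qquad \pi_l=r_l-e_l.
\label{eq:tullock}
\end{equation}
If $X=0$, the last contributor receives $B$. This convention only ensures that he has a best response when nobody else has worked. As in \cite{Xu}, the requester's utility is
\[
\mathcal U=\sum\nolimits_l w(t_l)e_l,
\]
where $w:[0,\infty)\to[0,\infty)$ is nonincreasing. Her efficiency is $\mathcal U/B$. The case $w\equiv1$ is total effort.

\begin{definition}
\emph{(Rank Uncertainty)} Let $\mu_l$ be the law of $\vartheta_l$. The arrival law is \emph{rank-uncertain} if $\mu_2$ and, when $N\ge3$, $\mu_3$ are absolutely continuous with respect to $\mu_1$.
\end{definition}

In words, the second and third contributors cannot tell from their types alone that they are not first.

\subsection{The Disclosure Game}

\noindent\textbf{Stage-I: Requester's Policy.} The requester commits to a commonly known \emph{disclosure policy}. It sends each joining contributor a private message, which may depend on his type, on the history and on her coin tosses. She \emph{publishes} when she includes the whole history so far, with her coin tosses, in the messages of all later contributors. She never alters \eqref{eq:tullock}.

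\noindent\textbf{Stage-II: Contributors' Game.} A strategy profile maps each type and message to a distribution of efforts. Since types may include identities, this allows asymmetric play. A contributor averages over his possible ranks: his beliefs are derived from the sum over $l$ of the laws of play as seen from rank $l$.

\begin{definition}
\label{def:eq}
\emph{(Equilibrium)} A profile is a Bayesian Nash equilibrium (BNE) if almost surely each contributor's effort maximizes his expected payoff given his type and message. It is a subgame-perfect equilibrium, or simply an \emph{equilibrium}, if it also induces a BNE after every publication, on or off the path of play.
\end{definition}

No restriction is placed on behavior at other off-path messages. A guarantee for all equilibria therefore holds under any refinement of this notion.

\subsection{Comparison with Existing Models}

\begin{itemize}
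\item \textbf{Instrument.} In \cite{Xu} the reward rule is designed and efforts are hidden. Here the reward rule is fixed and disclosure is designed.
\item \textbf{Budget.} The Bayesian schemes of \cite{Xu} balance the budget in expectation. We require that it never be exceeded, and optimality refers to that constraint.
\item \textbf{Messages.} In \cite{Hin,HinArch} disclosures are public and scheduled in advance. Ours may be private, random and contingent on efforts.
\end{itemize}

\section{Benchmarks and Contests with Complete Information}
\label{sec:complete}

\subsection{What Can Be Bought}

Define $\OPT=B\,\E[w(t_1)]$.

\begin{proposition}
\label{prop:bench}
\emph{(Benchmarks)}
\begin{itemize}
\item[(a)] Consider any mechanism whose rewards are nonnegative and sum to at most $B$, and in which almost every type has a nonnegative expected payoff. Then $\E[\mathcal U]\le\OPT$.
\item[(b)] Let efforts be hidden and let
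\[
r_l=b_l\,a_le_l^{v_l}\Big/\Big(e_0+\sum\nolimits_j a_je_j^{v_j}\Big),
\]
where $e_0\ge0$, $a_l>0$, $0<v_l\le1$ and $0\le b_l\le B$ may depend on the joining times. Then no equilibrium effort exceeds $B/4$.
\item[(c)] Under \eqref{eq:tullock}, suppose the requester shows only whether the effort so far has reached $B$. One equilibrium attains $\OPT$. In another, everybody exerts $(N-1)B/N^2$.
\end{itemize}
\end{proposition}
\seeproof{A}

\noindent\textbf{Remark 1:} The rule in (b) combines the three kinds of discrimination and the nature player of \cite{Xu}, where the bound of one quarter appears for the earliest-$n$ scheme. Let joining times be i.i.d.\ with continuous distribution $F$, and let $w$ be the indicator of $[0,T]$. Such a rule yields at most $NF(T)B/4$, while $\OPT=B(1-(1-F(T))^N)$. The ratio tends to $1/4$ as $F(T)\to0$.

\subsection{Soft and Hard Continuations}

We now normalize $B=1$ and put $h(X)=1/X-1$. Then $\pi_l=e_lh(X)$ for $X>0$, and all payoffs lie in $[-1,1]$. The \emph{stock} is the sum of the efforts made so far.

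For $r\ge1$ and $0\le a\le1$, let $X_r(a)$ be the largest root of
\begin{equation}
X-rX(1-X)=a.
\label{eq:Xr}
\end{equation}
Put $X_r(a)=a$ if $a\ge1$ or $r=0$. The function $X_r$ is continuous and increasing, and $X_r\ge1/2$ for $r\ge2$. For $r\ge1$ let $c_r(a)=(X_r(a)-a)/r$. Then $c_r\le1/4$ and
\begin{equation}
X_{r-1}(a+c_r(a))=X_r(a).
\label{eq:step}
\end{equation}

We say that the last $r$ contributors form a \emph{group} if they receive one common message that nobody else receives.

\begin{lemma}
\label{lem:group}
\emph{(Groups)} Suppose that, given a group's message, the stock $a$ preceding it is bounded away from zero and independent of its members' types. If the members best respond, they all exert the same nonrandom effort $z$. With $X=a+rz$,
\begin{equation}
\E\Big[\frac{X(1-X)-z}{X^2}\Big]\le0,\ \text{with equality if }z>0.
\label{eq:foc}
\end{equation}
If $a$ is nonrandom, then $z=c_r(a)$.
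\end{lemma}
\seeproof{B}

Suppose a contributor adds $y$ to the stock $a$, the requester publishes, and a group of $r$ follows. He earns
\[
S_r(y;a)=y\,h(X_r(a+y)).
\]
For $r\ge1$ this is jointly continuous, with $S_r(0;0)=0$.

\begin{lemma}
\label{lem:leader}
\emph{(One Leader)} Let $r\ge1$ and $0\le a<1$. Then $S_r(\cdot;a)$ increases strictly up to a point $y_r(a)$, which is continuous in $a$, and decreases strictly afterwards. Moreover:
\begin{itemize}
\item[(a)] The total $\hat X_{r+1}(a):=X_r(a+y_r(a))$ lies in $[1/2,1)$, increases with $a$, and solves
\begin{equation}
a=X^2\big(1-2r(1-X)\big).
\label{eq:hard}
\end{equation}
\item[(b)] $c_{r+1}(a)\le y_r(a)<1/2$. The first inequality is strict if $a>0$.
\item[(c)] $y_r(a)\ge\sqrt{a'}-a'$ for every $a'\ge a$.
\end{itemize}
\end{lemma}
\seeproof{C}

After publishing a stock $a>0$ with $r\ge2$ contributors to come, the requester thus has two continuations with unique outcomes.

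\emph{Soft continuation:} the $r$ contributors form a group. The total is $X_r(a)$.

\emph{Hard continuation:} the next contributor is told that he is next, his effort is published, and the rest form a group. The total is $\hat X_r(a)$, where $\hat X_r(a)=a$ for $a\ge1$.

By \eqref{eq:step} and Lemma~\ref{lem:leader}(b), $\hat X_r(a)>X_r(a)$ for $0<a<1$.

\subsection{Enforcing Moderate Efforts}

Let $H_r(y;a)=y\,h(\hat X_r(a+y))$ and $\bar H_r(a)=\max_yH_r(y;a)$. Call an effort $\alpha$ \emph{enforceable} at stock $a$ with $r$ followers if $S_r(\alpha;a)>\bar H_r(a)$.

To \emph{enforce} $\alpha$, the requester publishes after the contributor's effort $y$. She randomizes publicly between the two continuations so that his expected payoff is
\begin{equation}
G(y)=\begin{cases}S_r(\alpha;a),&y=\alpha,\\ \min\{S_r(y;a),\bar H_r(a)\},&y\ne\alpha.\end{cases}
\label{eq:G}
\end{equation}
This is possible because $H_r\le G\le S_r$. Since $S_r$ is single-peaked, $G$ is nondecreasing on $[0,\alpha]$. Its value at $\alpha$ exceeds all others by at least the \emph{gap} $S_r(\alpha;a)-\bar H_r(a)$.

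\begin{lemma}
\label{lem:enforce}
\emph{(Enforceable Efforts)} In each row of Table~\ref{tab:enf}, $\alpha$ is enforceable at stock $a$ with any number $r\ge r_0$ of followers.
\end{lemma}
\seeproof{D}

\begin{table}[t]
\centering
\caption{Enforceable efforts. The last column is the bound \eqref{eq:Hbar}.}
\label{tab:enf}
\begin{tabular}{ccccc}
\hline
$a$&$\alpha$&$r_0$&$S_{r_0}(\alpha;a)$&$\bar H_{r_0}(a)$\\ \hline
$0$&$1/2$&2&$>0.1180$&$<0.1112$\\
$0$&$1/6$&4&$>0.0411$&$<0.0390$\\
$1/6$&$1/6$&3&$>0.0404$&$<0.0373$\\
$1/6$&$3/5$&3&$>0.0390$&$<0.0373$\\
$1/3$&$2/5$&2&$>0.0419$&$<0.0382$\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Remark 2:} Efforts close to $1$ are not enforceable, because $S_r(\alpha;0)\to0$ as $\alpha\to1$. We use enforcement only to build rare decoys.

\section{Stackelberg Bayesian Game with Private Disclosure}
\label{sec:bayes}

\subsection{Main Results}

\begin{theorem}
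\label{thm:main}
\emph{(Near-Optimality in Every Equilibrium)} Let $0<\epsilon<1/2$.
\begin{itemize}
\item[(i)] If $N\ge5$, there is a policy, depending only on $N$, $B$ and $\epsilon$, with the following property. For every arrival law an equilibrium exists, and every equilibrium satisfies
\[
\Prb\big(e_1=(1-\epsilon)B\mid\vartheta_1,\dots,\vartheta_N\big)\ge1-\epsilon\quad\text{a.s.}
\]
Hence $\E[\mathcal U]\ge(1-2\epsilon)\OPT$ for every $w$.
\item[(ii)] If $N\ge3$ and the arrival law is rank-uncertain, there is a policy, depending also on that law, under which an equilibrium exists and every equilibrium satisfies
\[
\Prb\big(e_1=(1-\epsilon)B\big)\ge1-\epsilon.
\]
Hence $\E[\mathcal U]\ge\OPT-2\epsilon Bw(0)$ for every $w$.
\end{itemize}
\end{theorem}
\noindent\textbf{Proof:} The policy is constructed below and analyzed in Part H of the Appendix. \done

\begin{theorem}
\label{thm:two}
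\emph{(Two Contributors Are Too Few)} If $N=2$, every policy has an equilibrium, in the sense of Definition~\ref{def:eq}, in which both contributors exert $B/4$. In it, $\E[\mathcal U]\le\OPT/2$.
\end{theorem}
\seeproof{I}

For the construction, put $m=N-2$, $n=N-1$, $\bar x=1-\epsilon$, and
\[
u_S(x)=S_n(x;0),\qquad u_H(x)=H_n(x;0).
\]
These are the first contributor's payoffs under the two continuations. They are continuous, $u_S>u_H$ on $(0,1)$, and $u_S$ decreases strictly on $[1/2,1]$.

\subsection{Stage-II: Responses to Audits and Offers}

Except on a small reserved event, the first contributor is told that he is the \emph{leader}. If he exerts less than $\bar x$, the requester runs one of finitely many procedures. Their messages carry an index $k$ and the \emph{tag} $\vartheta_1$, but not his effort.

\emph{Audit $k$.} The second contributor receives the message $(2,k,\vartheta_1)$. If his effort differs from a fixed number $\alpha_2$, the requester publishes and the rest form a group. If it equals $\alpha_2$, the third contributor receives $(3,k,\vartheta_1)$. After his effort she publishes, and any remaining contributors form a group.

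\emph{Offer $k$.} The second contributor receives $(\text{offer},k,\vartheta_1)$. The offer has a known threshold $\beta$. It is either \emph{live} or \emph{void}, and he is not told which. If it is live and his effort is at least $\beta$, the requester publishes and the rest form a group. Otherwise the rest form a group with the message $(\text{silence},k,\vartheta_1,\vartheta_2)$.

Audit messages are also sent on the reserved event, where we call them \emph{decoys}. Let $P_l$ be the law of $(\vartheta_1,\vartheta_l)$.

\begin{lemma}
\label{lem:decoy}
\emph{(Decoys)} In either case of Theorem~\ref{thm:main} there are $\alpha_2\ge1/2$ and $\alpha_3\ge1/4$ with $\alpha_2+\alpha_3=1$, constants $\gamma,\tau_0\in(0,1)$, and finite functions $\varphi_2,\varphi_3\ge1$ of a type, with the following property.

For any finite sequence $0<\tau_k\le\tau_02^{-k}$, the requester can reserve an event, drawn when the first contributor joins and of probability at most $\epsilon/2$ given $\vartheta_1$, on which equilibrium efforts are uniquely determined. For $l=2,3$ and every $k$:
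\begin{itemize}
\item[(a)] For decoys labeled $(l,k)$, the measure of the pair (tag, receiver's type $\vartheta$) has density $\tau_k/\varphi_l(\vartheta)$ with respect to $P_l$.
\item[(b)] The receiver's payoff $G_l$ from such a decoy is nondecreasing on $[0,\alpha_l]$, and $G_l(\alpha_l)\ge G_l(y)+\gamma$ for all $y\ne\alpha_l$.
\end{itemize}
In case (i), $\varphi_2=\varphi_3=1$, the event is independent of the types, and the construction does not use the arrival law.
\end{lemma}
\seeproof{E}

Fix an equilibrium. There are finitely many message labels. By Fubini's theorem, for almost every tag, almost every follower type best responds to each message that has positive weight with that tag. Fix such a tag, and condition on the first contributor being the leader with this type.

Let $q_k$ be the equilibrium probability that audit $k$ is run. The first contributor is made leader with probability at least $1/2$. By Lemma~\ref{lem:decoy}(a), the odds $O_l$ of a real audit against a decoy, as assessed by a receiver of the label $(l,k)$, satisfy
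\begin{equation}
O_2\ge\frac{q_k}{2\tau_k},\qquad O_l\le\frac{q_k\,\varphi_l(\vartheta_l)}{\tau_k}\quad(l=2,3).
\label{eq:odds}
\end{equation}
If $O_l<\gamma/2$, the receiver exerts $\alpha_l$, because payoffs lie in $[-1,1]$. A rare audit therefore pushes the total to at least $1$ and wipes out the leader's profit. A frequent audit instead resembles the hard continuation.

\begin{lemma}
\label{lem:audit}
\emph{(Audits)} For every $\zeta>0$ there are $\Delta_1(\zeta)>0$ and $\Lambda_1(\zeta)\ge1$, depending otherwise only on $N$ and $\epsilon$, such that the following holds. Suppose that in equilibrium audit $k$ is run with positive probability, and only after efforts in an interval $I\subseteq[0,\bar x]$. Let the leader exert any $x\in I$, and let audit $k$ be run.
\begin{itemize}
\item[(a)] The second contributor exerts at least $\inf_Iy_m$.
\item[(b)] If $|I|\le\Delta_1(\zeta)$, the leader earns at most $u_H(x)+\zeta x$.
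\item[(c)] If also $q_k\ge2\Lambda_1(\zeta)\tau_k$, he earns at least $u_H(x)-\zeta x$.
\end{itemize}
\end{lemma}
\seeproof{F}

The threshold of an offer is chosen so that reaching it is barely worthwhile. A small risk that the offer is void then switches the second contributor from a large effort to a small one.

\begin{lemma}
\label{lem:offer}
\emph{(Offers)} Let $0<x_0<\bar x$ and $\zeta,p_0>0$. There are $\Delta_2>0$ and thresholds $\beta(s)$ for $s\in[x_0,\bar x]$, independent of the arrival law, such that the following holds. Suppose that in equilibrium an offer with threshold $\beta(s)$ is made with positive probability, and only after efforts in
\[
I=[x_0,\bar x]\cap[s-\Delta_2,s+\Delta_2].
\]
Let $p$ be the conditional probability that it is void. Let the leader exert any $x\in I$, and let this offer be made live.
\begin{itemize}
\item[(a)] If $p=0$, the leader earns at most $u_H(x)+\zeta$.
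\item[(b)] If $p\ge p_0$, he earns at least $u_S(x)-\zeta$.
\end{itemize}
\end{lemma}
\seeproof{G}

\subsection{Stage-I: The Requester's Policy}

Choose constants in the following order.
\begin{enumerate}
\item Put $\zeta_0=h(\hat X_n(1/2))/2$ and
\[
x^\dagger=\min\{\Delta_1(\zeta_0)/2,\,1/4\},\quad v=\min\{\zeta_0x^\dagger,u_S(\bar x)\}.
\]
\item Put $x_0=\rho=v/16$ and
\[
\Gamma=\min\nolimits_{[x_0,\bar x]}(u_S-u_H)\in(0,1],\quad\eta=\rho\Gamma/8.
\]
\item Choose $L\ge1$ with $\Prb(\max_l\varphi_l(\vartheta_l)>L)\le\epsilon v/4$. In case (i) take $L=1$. Put $\kappa=\gamma/(2L)$, $\Lambda=\max\{\Lambda_1(\zeta_0),\Lambda_1(\eta)\}$ and
\[
M=2\Lambda/(\eta\kappa)\ge2,\qquad\tau_k=\tau_0M^{-k}.
\]
\item Choose $\delta>0$ so that $|u_H(x)-u_H(x')|\le\eta$ whenever $|x-x'|\le2\delta$. Choose $A>1$ with
\begin{equation}
\ln\big(M/(\kappa\tau_0)\big)\le\delta\ln A,
\label{eq:A}
\end{equation}
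and put $p_0=\eta/(1+A)$.
\item Apply Lemma~\ref{lem:offer} with $\zeta=\eta$. Choose an integer $K$ with
\[
\Delta:=(\bar x-x_0)/K\le\min\{\delta,x^\dagger,\Delta_1(\eta)/2,\Delta_2\}.
\]
\end{enumerate}

Let $x_k=x_0+k\Delta$. Divide $[0,\bar x)$ into the \emph{cells} $C_0=[0,x_0)$ and $C_k=[x_{k-1},x_k)$ for $1\le k\le K$. Let $k^\dagger\ge1$ index the cell containing $x^\dagger$. Audits are indexed by $0,\dots,K+1$ and offers by $1,\dots,K+1$. Offer $k$ has threshold $\beta(x_{k-1})$.

\medskip
\noindent\fbox{\begin{minipage}{0.95\columnwidth}
\textsc{Disclosure Policy.} Send decoys as in Lemma~\ref{lem:decoy}. Outside the reserved event, tell the first contributor that he is the leader and observe his effort $x$.
\begin{itemize}
\item If $x\ge\bar x$, publish and use the soft continuation.
\item If $x\in C_k$ with $k\ge1$, run audit $k$, live offer $k$, audit $k+1$ or void offer $k+1$, with probabilities $1-\rho-2\eta$, $\rho$, $\eta$ and $\eta$.
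\item If $x\in C_0$, run audit $0$, audit $k^\dagger$ or void offer $1$, with probabilities $1-2\eta$, $\eta$ and $\eta$.
\end{itemize}
\end{minipage}}
\medskip

\noindent\textbf{Remark 3:} The branches of probability $\eta$ matter through beliefs. When cell $k$ is used often enough, they make audit $k+1$ frequent, which lifts the punishment from cell $k+1$. They also make offer $k+1$ unreliable, which rewards cell $k+1$. Thus using a cell makes the next one more attractive.

\section{Closed and Open Crowdsensing Systems}
\label{sec:open}

In the closed system of \cite{Xu}, joining times are i.i.d.\ with continuous distribution $F$. The law of $t_l$ has density proportional to $F^{l-1}(1-F)^{N-l}$ with respect to $F$, and the identity at each rank is uniform and independent of the times. The arrival law is therefore rank-uncertain.

In the open system, anonymous contributors join according to a Poisson process of rate $\lambda$. Let the requester admit the earliest $N$ of them. Each $t_l$ has a positive density on $(0,\infty)$, so this law is rank-uncertain too. The proof of Proposition~\ref{prop:bench}(a) also covers mechanisms that admit infinitely many contributors. Theorem~\ref{thm:main} now gives the following.

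\begin{corollary}
In the closed system with $N\ge3$, and in the open system with the earliest three contributors admitted,
\[
\sup_{\text{policies}}\ \inf_{\text{equilibria}}\E[\mathcal U]=\OPT,
\]
where the supremum is over policies that have an equilibrium. In the open system $\OPT=B\int_0^\infty w(t)\lambda e^{-\lambda t}dt$. If five contributors are admitted, one policy guarantees $(1-2\epsilon)\OPT$ for all $\lambda$ and $w$.
\end{corollary}

\section{Performance Comparison}
\label{sec:perf}

Table~\ref{tab:cmp} compares expected efforts in the closed system. The two rows on public disclosure are from \cite{HinArch}.

\begin{table}[h]
\centering
\caption{Expected efforts for $N=3$ and $B=1$.}
\label{tab:cmp}
\begin{tabular}{lcc}
\hline
Scheme&Earliest&Total\\ \hline
Plain contest, hidden efforts&$0.222$&$0.667$\\
Discrimination, Proposition~\ref{prop:bench}(b)&$\le0.25$&$\le0.75$\\
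First effort published&$0.375$&$0.75$\\
All efforts published&$0.359$&$0.789$\\
Theorem~\ref{thm:main}, every equilibrium&$\ge1-2\epsilon$&$\ge1-2\epsilon$\\
Any mechanism, Proposition~\ref{prop:bench}(a)&$\le1$&$\le1$\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Remark 4:} The theorem determines what disclosure can guarantee, and is not a recipe for deployment. The decoy probabilities are exponentially small in the number of cells. The proof relies on commitment and on exact best responses, and the tags reveal the types of earlier contributors.

\section{Related Work}
\label{sec:related}

\textbf{Reward design.} Proportional sharing for crowdsensing was studied by Yang et al.\ \cite{Yang}, and with private costs by Luo et al.\ \cite{Luo}. The timeliness objective and the closed and open systems are those of Xu et al.\ \cite{Xu}.

\textbf{Disclosure in contests.} The effect of commitment behind Lemma~\ref{lem:leader} goes back to Dixit \cite{Dixit}. Its absence for two symmetric players \cite{Linster} underlies Theorem~\ref{thm:two}. Hinnosaar \cite{Hin,HinArch} solves contests with arbitrary fixed schedules of public disclosure. Levy, Sarne and Aumann \cite{Levy} also study incremental disclosure to later contestants. Ely et al.\ \cite{Ely} design feedback jointly with termination and prize rules when effort produces Poisson successes.

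\textbf{Information about past actions.} Sustaining an outcome through uncertainty about one's position is an idea of Nishihara \cite{Nishihara} and of Gallice and Monz\'on \cite{Gallice}. Proposition~\ref{prop:bench}(c) applies it. Salcedo \cite{Salcedo}, Doval and Ely \cite{Doval}, and Makris and Renou \cite{Makris} characterize what can arise in \emph{some} equilibrium when such information is designed. Bizzotto, Hinnosaar and Vigier \cite{Bizzotto} study partitions of a leader's actions in two-player games. A live offer is a threshold device of their kind. That a little noise can destroy the value of commitment was shown by Bagwell \cite{Bagwell}, and void offers use a related fragility deliberately.

\textbf{Implementation in all equilibria.} Paying with a small probability to remove unwanted equilibria is the principle of virtual implementation \cite{AM}. Chains of beliefs are used to this end in binary-action supermodular games \cite{MOT,Koh}, following the contagion argument of Rubinstein \cite{Rubinstein}. Our game is not supermodular, and its payoffs contain no uncertain state that could make an action dominant. Our chain runs along the leader's possible efforts.

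The closest works are \cite{Xu,Hin,Bizzotto}. To our knowledge, no earlier result extracts almost the entire prize of a plain Tullock contest from a fixed number of players, in every equilibrium, by disclosure alone.

\section{Conclusion}
\label{sec:conclusion}

With identical known costs and a budget that cannot be exceeded, a requester who controls disclosure does not need to discriminate. The plain Tullock contest can be made nearly optimal in every equilibrium. Five contributors suffice for any arrival law, and three is the exact threshold under rank uncertainty. We leave open the cases of three or four contributors who know their ranks, and of private costs.

\section*{Appendix: Proofs and Derivations}

Throughout, $B=1$.

\subsection*{A. Proof of Proposition~\ref{prop:bench}}

(a) The weight $w(t_l)$ is a nonnegative function of the type. Hence
\[
\E\sum\nolimits_lw(t_l)e_l\le\E\sum\nolimits_lw(t_l)r_l\le\E[w(t_1)].
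\]

(b) Write $r_l=b_lp_l$. The efforts of the others do not react to $e_l$, and $e_l\,\partial p_l/\partial e_l=v_lp_l(1-p_l)$. At a positive optimal effort $e$, the left derivative of the expected payoff is nonnegative. Conditionally on the type, this gives $e\le\E[b_lv_lp_l(1-p_l)]\le1/4$.

(c) Once the goal is reached, zero effort is optimal. Suppose everyone who sees it unreached exerts $1$. Such a contributor is first and earns $0$. If he exerts less, the second exerts $1$, so he earns at most $0$. This equilibrium attains $\OPT$.

Suppose instead that everyone who sees the goal unreached exerts $(N-1)/N^2$, the equilibrium effort of the simultaneous contest. A deviation that leads to the goal being reached earns at most $0$. Any other deviation leaves the others' efforts unchanged and is unprofitable. \done

\subsection*{B. Proof of Lemma~\ref{lem:group}}

We use Rosen's monotonicity argument \cite{Rosen}. For a vector $\mathbf e$ of the members' efforts, let $X=a+\sum e_l$. Member $l$ has marginal payoff
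\[
D_l(\mathbf e)=\E_a[1/X-e_l/X^2]-1.
\]
Put $\mathbf p=\mathbf e/X$, so that $|\mathbf p|<1$. At $\mathbf d\ne0$, the quadratic form of the Jacobian of $D$ equals
\[
-\E_a\Big[\frac{(\sum_ld_l-\mathbf p\cdot\mathbf d)^2+|\mathbf d|^2-(\mathbf p\cdot\mathbf d)^2}{X^2}\Big]<0.
\]
The left side of \eqref{eq:foc} is $D_l(z\mathbf 1)$. It is continuous in $z$ and negative at $z=1$, so \eqref{eq:foc} has a solution $z\in[0,1)$. For $\mathbf e\ne z\mathbf 1$, strict monotonicity gives
\[
\sum\nolimits_l(e_l-z)D_l(\mathbf e)<\sum\nolimits_l(e_l-z)D_l(z\mathbf 1)\le0.
\]
No member gains by moving slightly toward $z$, and the members' efforts are independent of $a$. Thus $\E\sum_l(e_l-z)D_l(\mathbf e)\ge0$, and $\mathbf e=z\mathbf 1$ almost surely. For nonrandom $a$, $z=c_r(a)$ solves \eqref{eq:foc}. \done

\subsection*{C. Proof of Lemma~\ref{lem:leader}}

For $y\ge1-a$ the payoff is $y/(a+y)-y$, which decreases strictly. For $y\le1-a$, use the increasing change of variable $X=X_r(a+y)$. The payoff becomes
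\[
(1-X)\big(1-r(1-X)\big)-a(1-X)/X.
\]
This is strictly concave, with derivative $-1+2r(1-X)+a/X^2$. The derivative equals $a-1<0$ at $X=1$. At $X=X_{r+1}(a)$, that is, at $y=c_{r+1}(a)$, it equals $r(1-X)(2X-1)/X$. This is nonnegative, and positive if $a>0$.

We obtain single-peakedness, \eqref{eq:hard}, and the first inequality of (b). The solution of \eqref{eq:hard} lies in $[1-\frac1{2r},1)$, where the right side increases strictly. This gives (a) and continuity.

At the optimum write $y=y_r(a)$, $d=1-X\le1/(2r)$ and $Y=a+y=X(1-rd)$. By \eqref{eq:hard},
\[
y=Xd(r+1-2rd)=\tfrac X2\big(1-(1-2rd)(1-2d)\big)<\tfrac12,
\]
which completes (b).

Equation \eqref{eq:hard} also reads $a=2XY-X^2$, so $y=Y(1-Y)+(X-Y)^2$. If $Y\ge1/2$, then $y\ge Z(1-Z)$ for all $Z\ge Y$. If $Y<1/2$, then $X\ge1/2$ gives $y\ge1/4$, with the same conclusion. Taking $Z=a'+y$ yields $(a'+y)^2\ge a'$, which is (c). \done

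\subsection*{D. Proof of Lemma~\ref{lem:enforce}}

Let $\ell=1-a$, $0<y<\ell$, $s=a+y$ and $q=h(\hat X_r(s))$. Equation \eqref{eq:hard}, with $r-1$ in place of $r$, reads $s(1+q)^3=1-(2r-3)q$. Since $(1+q)^3\ge1+3q$,
\[
H_r(y;a)\le\frac{y(\ell-y)}{2r-3\ell+3y}=\ell\Big(\frac{2r-3\ell}{y}+\frac{2r}{\ell-y}\Big)^{-1}.
\]
Other efforts earn at most zero. By the Cauchy--Schwarz inequality,
\begin{equation}
\bar H_r(a)\le\ell^2/Q_r,\qquad Q_r=\big(\sqrt{2r}+\sqrt{2r-3\ell}\big)^2.
\label{eq:Hbar}
\end{equation}
Substituting $X_r(s)=\big(r-1+\sqrt{(r-1)^2+4rs}\big)/(2r)$ gives the entries of Table~\ref{tab:enf}. They show that
\begin{equation}
1/S_r(\alpha;a)<Q_r/\ell^2
\label{eq:ind}
\end{equation}
for $r=r_0$. With $s=a+\alpha$, equation \eqref{eq:Xr} gives
\[
\frac1{S_r(\alpha;a)}=\frac{r-1+s+s/X_r(s)}{\alpha(\ell-\alpha)}.
\]
Here $X_r(s)$ increases with $r$, and every row satisfies $8\alpha(\ell-\alpha)\ge\ell^2$. So the left side of \eqref{eq:ind} grows by at most $8/\ell^2$ when $r$ grows by one. The right side grows by at least that much, because
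\[
Q_r=8r-6\ell-\big(\sqrt{2r}-\sqrt{2r-3\ell}\big)^2
\]
and the last square decreases with $r$. Thus \eqref{eq:ind} holds for all $r\ge r_0$. \done

\subsection*{E. Proof of Lemma~\ref{lem:decoy}}

Let $\gamma$ be the smallest gap among the efforts enforced below. They are all enforceable by Lemma~\ref{lem:enforce}. Put $\omega=\gamma/8$ and $\tau_0=\epsilon\omega^2/4$. Note that $\sum_k\tau_k\le2\tau_0$.

\emph{Case (i).} Take $(\alpha_2,\alpha_3)=(3/5,2/5)$. With probability $\epsilon/2$, tell the first contributor ``first rehearsal'' and enforce the effort $1/6$, with the following exceptions. If he exerts exactly $1/6$, then instead of publishing:
\begin{itemize}
\item with probability $2\tau_k/\epsilon$ for each $k$, send the second contributor $(2,k,\vartheta_1)$ and enforce $3/5$;
\item with probability $\omega$, tell the second contributor ``second rehearsal'' and enforce $1/6$.
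\end{itemize}
The second rehearsal has its own exception. If the second contributor exerts exactly $1/6$, then with probability $2\tau_k/(\epsilon\omega)$ for each $k$, do not publish, send the third contributor $(3,k,\vartheta_1)$, and enforce $2/5$.

In each rehearsal the exceptions have total probability at most $2\omega$. They lower the payoff of the effort $1/6$ by at most $4\omega<\gamma$, whatever the followers do. So $1/6$ is the unique best response in both rehearsals. Each decoy is therefore sent with probability $\tau_k$, independently of the types. This proves (a), and (b) follows from \eqref{eq:G}.

\emph{Case (ii).} Take $\alpha_2=\alpha_3=1/2$, $f_l=d\mu_l/d\mu_1$ and $\varphi_l=\max\{1,f_l\}$. Send a \emph{first} contributor of type $\vartheta$ the label $(l,k)$ with probability $\tau_k\min\{1,f_l(\vartheta)\}$. Draw its tag from the conditional law of $\vartheta_1$ given $\vartheta_l=\vartheta$, and enforce the effort $1/2$. The total probability is at most $4\tau_0\le\epsilon/2$. Since $\min\{1,f_l\}\,d\mu_1=d\mu_l/\varphi_l$, property (a) holds. Again (b) follows from \eqref{eq:G}.

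In both cases, the efforts that precede a decoy are fixed, and those that follow it are determined by its receiver's effort and the public coin. The receiver's own effort is $\alpha_l$ whenever his odds of a real audit are below $\gamma/2$. It is in this sense that efforts on the reserved event are determined; only (a) and (b) are used to analyze an arbitrary equilibrium. \done

\subsection*{F. Proof of Lemma~\ref{lem:audit}}

Here $o(1)$ tends to zero with $|I|$, uniformly in everything else. In a real audit the followers believe that the leader's effort is a random $\xi\in I$.

\emph{The third contributor.} He maximizes a convex combination of $G_3(z)$ and $\E S_{m-1}(z;\xi+\alpha_2)$. Let
\[
\underline c=\inf\nolimits_{\xi\in I}c_m(\xi+\alpha_2)\le1/4\le\alpha_3.
\]
On $[0,\underline c]$ the first function is nondecreasing and the second increases strictly. The latter follows from Lemma~\ref{lem:leader}(b) if $m\ge2$, and from the concavity of $S_0(\cdot;a)$, whose peak is $c_1(a)$, if $m=1$. If the second function has weight zero, he chooses $\alpha_3$. In all cases $z\ge\underline c$. By \eqref{eq:step}, after efforts $x\in I$ and $\alpha_2$ the total is at least $X_m(x+\alpha_2)-o(1)$.

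Consequently, after efforts $x$ and $y$, the total is at least $X_m(x+y)-o(1)$. For $y\ne\alpha_2$ it equals $X_m(x+y)$.

\emph{The second contributor.} For $y<\alpha_2$ his payoff is a convex combination of $G_2(y)$ and $\E S_m(y;\xi)$. Since $\inf_Iy_m<1/2\le\alpha_2$, the same monotonicity argument proves (a). The total is then at least $\hat X_n(x)-o(1)$. As $\hat X_n\ge1/2$, this proves (b).

For (c), his payoff in a real audit is at most $S_m(y;x)+o(1)$ for every $y$. At $y=y_m(x)$ it is at least $S_m(y;x)-o(1)$. By \eqref{eq:odds}, $O_2\ge\Lambda_1$. Hence an optimal $y$ satisfies
\[
S_m(y;x)\ge S_m(y_m(x);x)-2/\Lambda_1-o(1).
\]
The function $S_m$ is continuous and has a unique maximizer for each $x\in[0,\bar x]$. By compactness, $y$ is uniformly as close to $y_m(x)$ as we wish when $\Lambda_1$ is large and $|I|$ is small. In particular $y\ne\alpha_2$. The total $X_m(x+y)$ is then close to $\hat X_n(x)$, which proves (c). \done

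\subsection*{G. Proof of Lemma~\ref{lem:offer}}

\emph{The threshold.} For $s\in[x_0,\bar x]$ put $c=c_n(s)$ and $V_0=S_m(c;s)>0$. By Lemma~\ref{lem:leader}(b) and compactness, there is $\sigma_0>0$ with $S_m(y_m(s);s)\ge V_0+2\sigma_0$ for all such $s$. For $0<\sigma\le\sigma_0$, let $\beta_\sigma(s)\in(y_m(s),1-s)$ solve
\[
S_m(\beta_\sigma(s);s)=V_0+\sigma.
\]
This solution is continuous in $s$, and $\beta_\sigma\ge\beta_{\sigma_0}$.

Let $W(y,z)=y\,h(s+y+mz)$. It is strictly concave in $y$, with maximizer
\[
\br(z)=\big(\sqrt{s+mz}-s-mz\big)^+\le y_m(s)
\]
by Lemma~\ref{lem:leader}(c). Write $V(z)=W(\br(z),z)$. Then $\br(c)=c$ and $V(c)=V_0$. By compactness there is $g>0$ such that, for all $s$ and all $z\in[0,1]$,
\begin{equation}
W(y,z)\le V(z)-g\quad\text{for }y\ge\beta_{\sigma_0}(s).
\label{eq:g}
\end{equation}
Take $\sigma=\min\{\sigma_0,p_0g/2\}$ and $\beta=\beta(s)=\beta_\sigma(s)$. Below, $o(1)$ tends to zero with $\Delta_2$, uniformly in $s$ and in the equilibrium. We condition on the first two types.

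\emph{Behavior under silence.} Suppose silence has positive probability. Given that message, the stock is at least $x_0$ and is independent of the later types. By Lemma~\ref{lem:group}, the last $m$ contributors exert a common $z$ satisfying \eqref{eq:foc}.

On $[0,\beta)$ the second contributor's payoff is the concave function $\E[y\,h(\xi+y+mz)]$, with $\xi\in I$. An optimal effort below $\beta$ is a global maximizer of this function, so it equals $\br(z)+o(1)$.

Put $\psi(y,z)=X(1-X)-z$ with $X=s+y+mz$. The numerator in \eqref{eq:foc} is $\psi(y,z)+o(1)$. We use two facts.
\begin{itemize}
\item $\psi(\br(z),z)$ has the sign of $c-z$. If $s+mz\le1$, then $X^2=s+mz$ and $m\psi=s-[X-nX(1-X)]$. This has the sign of $X_n(s)-X$, hence of $c-z$. If $s+mz>1$, then $z>c$ and $\psi<0$.
\item If $y\ge c$ and $z\ge c$, then $X\ge X_n(s)\ge1/2$. Hence $X(1-X)\le c$ and $\psi(y,z)\le c-z$.
\end{itemize}
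Suppose $z$ exceeds $c$ by a fixed amount. By these facts and compactness, the numerator in \eqref{eq:foc} is almost surely negative for small $\Delta_2$, which is impossible. Therefore
\begin{equation}
z\le c+o(1).
\label{eq:zup}
\end{equation}
If only efforts below $\beta$ occur under silence, the first fact also excludes $z$ falling short of $c$ by a fixed amount. In that case
\begin{equation}
z=c+o(1),\qquad y=c+o(1).
\label{eq:cournot}
\end{equation}

(a) If $p=0$, silence occurs exactly when $y<\beta$. If this had positive probability, then by \eqref{eq:cournot} the second contributor's optimal payoff would be $V_0+o(1)$. But the effort $\beta$ earns $V_0+\sigma+o(1)$. Hence $y\ge\beta>y_m(s)$ almost surely, and the total is at least $\hat X_n(x)-o(1)$.

(b) Now silence has positive probability. By \eqref{eq:zup},
\[
V(z)\ge W(c,z)\ge V_0-o(1).
\]
By \eqref{eq:g}, an effort $y\ge\beta$ earns at most
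\begin{align*}
&(1-p)(V_0+\sigma)+p(V(z)-g)+o(1)\\
&\qquad\le V(z)-p_0g/2+o(1).
\end{align*}
The effort $\br(z)<\beta$ earns $V(z)+o(1)$. So $y<\beta$ almost surely, silence follows even a live offer, and \eqref{eq:cournot} holds. The total is $x+nc+o(1)=X_n(x)+o(1)$. \done

\subsection*{H. Proof of Theorem~\ref{thm:main}}

\emph{Existence.} Let the leader exert $\bar x$, let contributors in rehearsals exert $1/6$, and let receivers of the label $(l,k)$ exert $\alpha_l$. After publications use the efforts $c_r$ and $y_r$, which are best responses.

On the path every audit message is a decoy, so $\alpha_l$ is optimal. Rehearsal efforts are optimal by Part E. If the leader deviates below $\bar x$, an audit follows with probability at least $1-\rho-\eta$, and the total is then at least $1$. He earns at most $\rho+\eta<v\le u_S(\bar x)$. Efforts above $\bar x$ are worse because $u_S$ decreases there.

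Offers and silence are off the path. They too can be given sequentially rational responses. Let their receivers believe that offer $k$ is void and follows a fixed positive effort $s\in C_{k-1}$, and let them all exert $c_n(s)$.

\emph{All equilibria.} Call a type $\vartheta_1$ \emph{regular} if
\[
\Prb\big(\max\nolimits_l\varphi_l(\vartheta_l)>L\mid\vartheta_1\big)\le v/2.
\]
By Markov's inequality, $\vartheta_1$ is regular with probability at least $1-\epsilon/2$. In case (i) every type is regular. We show that almost every regular leader exerts $\bar x$. The probability bounds of the theorem then follow from Lemma~\ref{lem:decoy}, and the utility bounds follow from $\mathcal U\ge w(t_1)e_1$.

Fix an equilibrium and a regular type outside the exceptional null set. Let $U(x)$ be the leader's expected payoff from the effort $x$. Let $\nu_k$ be the probability that his effort lies in $C_k$. Suppose that some $\nu_k$ is positive, and let $j$ be the least such index. Then some $x\in C_j$ maximizes $U$, and
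\begin{equation}
U(x)\ge U(\bar x)=u_S(\bar x)\ge v.
\label{eq:v}
\end{equation}
Procedures with index $j$ are run only after cells of index at most $j$. Hence, in equilibrium, they follow only efforts in $C_j$, and offer $j$ is never void. In particular $q_j\le\nu_j$.

\emph{Step 1: the lowest cell is not rare.} Suppose $\nu_j<\kappa\tau_j$. Unless $\max_l\varphi_l(\vartheta_l)>L$, both odds in \eqref{eq:odds} are below $\kappa L=\gamma/2$. Audit $j$ then produces the efforts $\alpha_2$ and $\alpha_3$, and the leader earns at most zero. Therefore
\[
U(x)\le\rho+2\eta+v/2<v,
\]
contrary to \eqref{eq:v}. So $\nu_j\ge\kappa\tau_j$. By the choice of $M$, for every $i>j$,
\begin{equation}
q_i\ge\eta\nu_j\ \Longrightarrow\ q_i\ge\eta\kappa M\tau_i=2\Lambda\tau_i.
\label{eq:sat}
\end{equation}

\emph{Step 2: $j\ne0$.} Suppose $j=0$. By Lemma~\ref{lem:leader}(c) with $a'=1/4$, we have $y_m\ge1/4$ on $C_0$. By Lemma~\ref{lem:audit}(a), the leader earns at most $4x_0$ in audit $0$. Thus
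\[
U(x)\le4x_0+2\eta\le5v/16.
\]
Audit $k^\dagger$ follows only efforts in $[0,2x^\dagger]$, and $q_{k^\dagger}\ge\eta\nu_0$. By \eqref{eq:sat} and Lemma~\ref{lem:audit}(c), the effort $x^\dagger$ earns at least $u_H(x^\dagger)-\zeta_0x^\dagger\ge\zeta_0x^\dagger\ge v$ in that audit. Hence
\[
U(x^\dagger)\ge(1-3\rho)v-3\rho\ge10v/16>U(x),
\]
a contradiction.

\emph{Step 3: a nearby cell at which growth is bounded.} Choose $k\in\{j,\dots,K\}$ to maximize $\nu_kA^{-k}$. Then $\nu_k\ge\nu_j$, and $\nu_{k+1}\le A\nu_k$ if $k<K$. Also
\[
1\ge\nu_k\ge A^{k-j}\nu_j\ge A^{k-j}\kappa\tau_0M^{-K}.
\]
Take logarithms and multiply by $\Delta$. Since $K\Delta\le1$, inequality \eqref{eq:A} gives $(k-j)\Delta\le\delta$. Therefore $|x_k-x|\le2\delta$, and
\begin{equation}
|u_H(x_k)-u_H(x)|\le\eta.
\label{eq:near}
\end{equation}

\emph{Step 4: the effort $x_k$ is better than $x$.} Apply Lemma~\ref{lem:audit}(b) to audit $j$ and Lemma~\ref{lem:offer}(a) to offer $j$, both with $\zeta=\eta$. The other two branches have total probability $2\eta$. Thus
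\begin{equation}
U(x)\le(1-2\eta)u_H(x)+3\eta.
\label{eq:upper}
\end{equation}

Suppose $k<K$, so that $x_k\in C_{k+1}$. Since $\nu_0=0$, audit $k+1$ and offer $k+1$ follow only efforts in $C_k\cup C_{k+1}$. We have $q_{k+1}\ge\eta\nu_k\ge\eta\nu_j$, so Lemma~\ref{lem:audit}(c) applies by \eqref{eq:sat}. Offer $k+1$ is void with conditional probability
\[
\frac{\eta\nu_k}{\eta\nu_k+\rho\nu_{k+1}}\ge\frac{\eta}{1+A}=p_0,
\]
so Lemma~\ref{lem:offer}(b) applies too. Using $u_S\ge u_H+\Gamma$ on $[x_0,\bar x]$, we obtain
\begin{equation}
U(x_k)\ge(1-2\eta)u_H(x_k)+\rho\Gamma-3\eta.
\label{eq:lower}
\end{equation}
If $k=K$, then $x_k=\bar x$, and \eqref{eq:lower} holds because $U(\bar x)=u_S(\bar x)\ge u_H(\bar x)+\Gamma$.

Combining \eqref{eq:near}--\eqref{eq:lower} gives
\[
U(x_k)-U(x)\ge\rho\Gamma-7\eta=\eta>0,
\]
which contradicts the optimality of $x$. Hence all $\nu_k$ vanish. On $[\bar x,1]$ the payoff $U=u_S$ decreases strictly, so the leader exerts exactly $\bar x$. \done

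\subsection*{I. Proof of Theorem~\ref{thm:two}}

Let everyone exert $1/4$, except that a second contributor to whom the first effort $x$ has been published exerts his best response $\sqrt x-x$. That response is $1/4$ when $x=1/4$, so each contributor earns $1/4$.

A contributor who deviates to $x$ earns either $x/(x+1/4)-x$ or, if he is first and his effort is published, $\sqrt x-x$. Both are at most $1/4$. The profile is therefore an equilibrium, and $\mathcal U=(w(t_1)+w(t_2))/4\le w(t_1)/2$. \done

\end{document}
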